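# Universal Divergence Estimation From the Case Pattern of the Joint Burrows–Wheeler Transform

Claude

*Autonomous unpublished manuscript*

***Abstract*—The joint Burrows–Wheeler transform of Cai, Kulkarni, and Verdú writes the symbols of one sequence in upper case and those of the other in lower case. This paper asks what can be estimated when the symbols are erased and only their cases are kept. For distinct Markov sources, the remaining binary string compresses to $O(n^{1-c})$ bits, and its limiting shape does not determine the divergence. Nevertheless, we give an estimator that reads only this string and converges almost surely to the divergence, for Markov sources with a common support and no deterministic transitions. It knows neither the alphabet nor the memory length. For distinct sources with positive transition probabilities, the string also yields the alphabet size, the order, and the number of occurrences of every word in each sequence to within $n^{1/2-c}$. The plug-in estimator can therefore be reproduced to within $o(n^{-1/2})$ without seeing any symbol. The two sequences may be arbitrarily dependent.**

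***Index Terms*—Burrows–Wheeler transform, divergence estimation, document array, Markov sources, rank statistics, universal methods.**

## I. Introduction

Universal estimators of the divergence rate $D(q\|p)$ take a realization $\boldsymbol z$ of a source $q$ and a realization $\boldsymbol x$ of a source $p$, both of length $n$, and count or match their substrings. The cross-parsing estimator of Ziv and Merhav [12], since extended beyond Markov sources [1], works in this way.

Cai, Kulkarni, and Verdú [3] sort the contexts of both sequences in one table, using a joint Burrows–Wheeler transform (BWT) [2]. An output symbol is written in upper case if it comes from $\boldsymbol x$ and in lower case if it comes from $\boldsymbol z$. Their estimator compares the frequencies of the upper and lower case letters within segments of the output. We ask whether the letters are needed at all. The binary string that remains when they are erased will be called the *case pattern*.

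In string processing this string is known as the document array [6]. Mantaci *et al.* [7] and Yang, Zhang, and Wang [11] built similarity measures from its run lengths. Raff, Nicholas, and McLean [8] constructed strings on which the first of these measures is misleading. We know of no earlier result that recovers a divergence rate, or a source, from the case pattern.

For independent real-valued samples with a density ratio, the interleaving of two samples does suffice to estimate divergence; see Wang, Kulkarni, and Verdú [10] and Stein and de Frutos [9]. Those methods do not apply here, since the context distributions of distinct ergodic sources are mutually singular. Nor can we treat the suffixes as independent strings, as is done successfully in the analysis of suffix trees [4], [5]. In that model the divergence is not identifiable (Proposition 1).

In this paper, we show that the dependence between suffixes supplies the missing information. Short stretches of the case pattern reappear elsewhere in it, magnified, and the magnification factors are the reciprocals of the transition probabilities. This gives a strongly consistent estimator (Theorem 1). A second algorithm uses the singularity of the two distributions to recover the word counts of both sequences, with an error of smaller order than $\sqrt n$ (Theorem 2). To first order, erasing the letters then costs nothing relative to a plug-in estimator that is given both sequences and the true order (Corollary 1).

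Section II describes the first estimator, and Section III proves its convergence. Section IV treats the recovery of word counts. Section V discusses the scope of the results.

## II. Divergence Estimator Via the Case Pattern

### A. The Case Pattern

The alphabet is $\chi=\{0,\dots,m-1\}$. As in [3], the realizations are reversed before sorting. We write $\boldsymbol x=x_1\cdots x_n$ and $\boldsymbol z=z_1\cdots z_n$ for the reversed realizations, and regard $p$ and $q$ as their stationary laws on $\chi^{\mathbb N}$.

This space is ordered lexicographically, and $\sigma$ deletes the first letter. The cylinder $[u]$ is the interval of sequences that begin with the word $u$, and $p(u)$ is its mass. For a source of order $r$ and $|u|\ge r$, we have $p(au)=p(a|u)p(u)$, where the transition probability $p(a|u)$ depends only on the first $r$ letters of $u$. Let $r$ be the least order common to both sources. Then

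$$D(q\|p)=\sum_{s\in\chi^r}\sum_{a\in\chi}q(as)\log_2\frac{q(a|s)}{p(a|s)}.\tag{1}$$

We assume throughout that both sources are stationary, irreducible and aperiodic Markov sources whose transition probabilities are less than 1. We also assume that they give positive probability to the same words, which we call *admissible*. These are the assumptions of [3, Theorem 1], together with $D(p\|q)<\infty$. The joint law of $(\boldsymbol x,\boldsymbol z)$ is arbitrary.

The *rows* are the $n$ nonempty suffixes of $\boldsymbol x$ and the $n$ nonempty suffixes of $\boldsymbol z$, sorted lexicographically. A proper prefix precedes its extensions, and ties are broken by any fixed rule. The case pattern records whether each row is an $x$-row or a $z$-row. Up to conventions for the end-of-file symbol, it is the sequence of cases in the joint BWT.

### B. Independent Rows

*Proposition 1:* Replace the rows by $2n$ independent infinite sequences, $n$ with law $p$ and $n$ with law $q$. If the alphabet is unknown, no function of the case pattern estimates the divergence consistently, even for memoryless sources.

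*Proof:* Group the letters in consecutive pairs, and order $\chi^2$ lexicographically. This doubles the divergence and leaves the order of the rows unchanged. □

Let $F_p(t)=p(\{t':t'\le t\})$, and define $F_q$ likewise. Drawn as a lattice path and divided by $n$, the case pattern approaches the curve $t\mapsto(F_p(t),F_q(t))$, by Lemma 2 below. Grouping letters preserves this curve too, so an estimator must use finer information.

### C. The Estimator

We use the property that makes the BWT invertible [2]: rows with the same first letter keep their order when that letter is deleted.

When $p\ne q$, there are far more $z$-rows than $x$-rows near a typical $z$-row. The numbers of $z$-rows between consecutive $x$-rows therefore measure the $q$-masses of the gaps very accurately. Deleting a common first letter $a$ multiplies all these masses by $1/q(a|\cdot)$. It also spreads the $x$-rows among about $1/p(a|\cdot)$ times as many $x$-rows. The estimator searches for this magnified copy.

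Set

$$L=\ln n,\qquad K=\lceil L^4\rceil,\qquad \varepsilon=e^{-\sqrt L}.\tag{2}$$

a) *Measure the windows.* Let $R(k)$ be the number of $z$-rows preceding the $k$th $x$-row. For $1\le k\le n-K$, *window* $k$ consists of the $x$-rows of ranks $k,\dots,k+K$. It is *wide* if $W(k)=R(k+K)-R(k)$ is at least $\varepsilon^{-3}$.

b) *Find the echoes.* Given a wide window $k$ and ranks $b_0<\dots<b_K$ in $\{1,\dots,n\}$, put

$$\lambda=\frac{R(b_K)-R(b_0)}{W(k)},\qquad \mu=\frac{b_K-b_0}{K}.\tag{3}$$

These ranks form an *echo* of the window if $1+1/L\le\lambda\le L$, $\mu\le L$, and for $0\le j\le K$

$$\big|R(b_j)-R(b_0)-\lambda\,(R(k+j)-R(k))\big|\le\varepsilon\lambda W(k).\tag{4}$$

c) *Select the smallest echo.* Let $\lambda(k),\mu(k)$ be the values (3) of an echo with least $\lambda$. Set both to 1 if $k$ is not a wide window or has no echo.

d) *Average.* Let $k_i$ be the number of $x$-rows preceding the $i$th $z$-row. The estimate is

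$$\hat D_n=\frac1n\sum_{i=1}^n\log_2\frac{\mu(k_i)}{\lambda(k_i)}.\tag{5}$$

Given $k$, $b_0$ and $b_K$, a greedy scan decides whether suitable intermediate ranks exist. Hence (5) can be computed in $n^2(\log n)^{O(1)}$ operations.

## III. Performance Analysis of the Case-Pattern Estimator

### A. Counting Rows in Intervals

The letters $C$ and $c$ denote positive constants that depend only on the sources and may change from line to line. We take $n$ sufficiently large. There are $\tau,\xi\in(0,1)$ such that, for $p$ and likewise for $q$,

$$p(u)\ge\tau^{|u|},\qquad p(uv)\ge c\,p(u)p(v)\qquad(uv\text{ admissible}),\tag{6}$$

$$p(E\cap\sigma^{-d-g}E')\le(1+C\xi^g)\,p(E)p(E'),\tag{7}$$

$$p(vE')\le\xi^{|v|}p(E').\tag{8}$$

Here $E$ depends on the first $d$ letters, $g\ge0$, and $E'$ is any measurable set. The Markov property gives (6), geometric ergodicity gives (7), and (8) holds because all transition probabilities are less than 1. In particular, $p$ and $q$ have no atoms.

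Put $G=\exp(L^{1/4})$ and $\ell=\lceil 4L/\ln(1/\xi)\rceil$. Cylinders of length $\ell$ have mass at most $n^{-4}$. Every fixed power of $L$ is $o(G)$, and every fixed power of $G$ is $o(1/\varepsilon)$.

*Lemma 1:* There is $\gamma>0$ such that, for every admissible $u$ and every interval $J\subseteq[u]$,

$$\frac{p(J)}{p(u)}\le C\left(\frac{q(J)}{q(u)}\right)^{\gamma}.$$

The same holds with $p$ and $q$ exchanged.

*Proof:* Suppose $q(J)<c\tau^dq(u)$. By (6), $J$ contains no admissible cylinder $[uv]$ with $|v|=d$, so it meets at most two of them. By (7) and (8), $p(J)\le C\xi^dp(u)$. Take $d$ as large as possible and $\gamma=\ln\xi/\ln\tau$. If no $d\ge0$ qualifies, the claim is trivial. □

The *point* of a row is its suffix followed by $0^\infty$. Points are nondecreasing down the table. Let $N_x(E)$ and $N_z(E)$ count the $x$-rows and $z$-rows with points in $E$.

*Lemma 2:* There is an event $\Omega_n$ of probability $1-O(n^{-2})$ on which both realizations are admissible and the following hold.

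i) For every interval $J$,

$$|N_x(J)-np(J)|\le C\big(L\sqrt{np(J)}+L^2\big),\tag{9}$$

and likewise for $N_z$ and $q$.

ii) Let $I,I'$ be intervals of $p$-mass at most $G/n$, and let $1\le d<\ell$. There are two words of length $d$ such that all but $CL^2$ of the $x$-rows with points in $I\cap\sigma^{-d}I'$ have points beginning with one of them.

iii) Let $p(u)\le G/n$ and $q(u)\ge1/n$. Let $I'$ be an interval with $p(I')\le G/n$, and let $|\alpha|,|\beta|\le1$. Call a pair of $x$-rows with points $y\in[u]$ and $y'\in I'$ *matched* if

$$|F_q(y)-\alpha-\beta F_q(y')|\le2\varepsilon q(u).\tag{10}$$

There are no $\lceil L\rceil$ matched pairs whose $2\lceil L\rceil$ rows have length at least $\ell$ and start in $\boldsymbol x$ at mutual distances at least $\ell$.

The proof is in Appendix A. Each condition concerns a single realization, which is why the joint law is irrelevant. The remaining arguments of Sections III and IV are deterministic on $\Omega_n$.

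We often use (9) in the forms $N_x(J)\le2np(J)+CL^2$ and $np(J)\le2N_x(J)+CL^2$. Since it holds for both open and closed intervals, (9) also estimates the number of rows of either kind between two given rows.

The next lemma is analogous to the sublinear growth of the number of common factors of two strings [4]. It shows that run-length coding stores the case pattern in $O(n^{1-c})$ bits.

*Lemma 3:* If $p\ne q$, then on $\Omega_n$ the case pattern has at most $n^{1-c}$ runs.

*Proof:* Consider the matrix on admissible states with transition weights $\sqrt{p(a|s)q(a|s)}$. It is irreducible, its row sums are at most 1, and some row sum is less than 1. Its spectral radius is therefore less than 1, so

$$\sum_{|v|=d}\min\{p(v),q(v)\}\le\sum_{|v|=d}\sqrt{p(v)q(v)}\le Ce^{-cd}.$$

The rows with points in $[v]$ are consecutive and form at most $2\min\{N_x([v]),N_z([v])\}+1$ runs. By (9), the total is at most $Cne^{-cd}+Cm^dL^2$. Take $d=\lfloor L/(2\ln m)\rfloor$. □

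### B. Convergence for Markov Sources

*Theorem 1:* Under the assumptions of Section II-A, with probability $1-O(n^{-2})$,

$$|\hat D_n-D(q\|p)|\le C/\ln n.$$

In particular, $\hat D_n\to D(q\|p)$ almost surely.

*Proof:* We work on $\Omega_n$. If $p=q$, then (9) gives $W(k)\le4K+CL^2$ for every $k$. No window is wide, and $\hat D_n=0$.

Suppose $p\ne q$. Each term of (5) is at most $\log_2L$ in absolute value, so the exceptional rows of Lemma 4 below contribute $o(1/L)$ to the average. Every other $z$-row that begins with $as$, where $|s|=r$, has the term

$$\log_2\frac{q(a|s)}{p(a|s)}+O(1/L).$$

By (9), the proportion of such rows is $q(as)+o(1/L)$. The bound follows from (1), and almost-sure convergence from the Borel–Cantelli lemma. □

*Lemma 4:* Let $p\ne q$. On $\Omega_n$, the following holds for all but $n\exp(-cL^{1/4})$ indices $i$. The $i$th $z$-row has length at least $\ell$, and window $k_i$ is wide. Writing the point of the row as $at$ with $a\in\chi$, we have

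$$\lambda(k_i)=\frac1{q(a|t)}+O(\sqrt\varepsilon),\qquad \mu(k_i)=\frac1{p(a|t)}+O(1/L).\tag{11}$$

*Proof:* We discard the exceptional rows, exhibit one echo, and show that every smallest echo nearly coincides with it.

*Step 1: Exceptional rows.* Let $U$ consist of the admissible words with $p(u)\le G/n$ that have no proper prefix with this property. Their cylinders are disjoint. By (6) and (8), they satisfy $p(u)\ge cG/n$ and $cL\le|u|\le\ell$. Hence $|U|\le Cn/G$.

The two *margins* of $[u]$ consist of the points of $[u]$ that have less than $4K/n$ of its $p$-mass on their left, or on their right. By Lemma 1, each margin has $q$-mass at most $C(K/G)^\gamma q(u)$.

Discard a $z$-row if it has length less than $\ell$, if its point lies in a margin, or if it belongs to a run shorter than $\varepsilon^{-3}$. By (9) and Lemma 3, the number discarded is at most

$$\ell+Cn(K/G)^\gamma+CL^2n/G+\varepsilon^{-3}n^{1-c}\le n\exp(-cL^{1/4}).$$

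Fix a remaining row. Its point $at$ lies in $[u]$ for some $u\in U$. Write $k=k_i$ and $W=W(k)$. By (9), at least $2K$ $x$-rows with points in $[u]$ lie on each side of this row. The points $y_0\le\dots\le y_K$ of window $k$ therefore lie in $[u]$. Moreover, the parts of $[u]$ to the left of $y_0$ and to the right of $y_K$ each have $p$-mass at least $1/n$. By Lemma 1, each of these parts has $q$-mass at least

$$cG^{-1/\gamma}q(u)\ge\varepsilon^{1/4}q(u).\tag{12}$$

The run containing our row lies inside the window, so $W\ge\varepsilon^{-3}$. By (9), $nq(u)\ge nq([y_0,y_K])=(1+o(1))W$. In particular, $q(u)\ge1/n$.

Since $L\sqrt W+L^2=o(\varepsilon W)$, any two $x$-rows with ranks $b<b'$ and points $y\le y'$ satisfy

$$R(b')-R(b)=n\big(F_q(y')-F_q(y)\big)+o(\varepsilon W),\tag{13}$$

provided that either of the two differences is $O(W)$.

*Step 2: Existence of an echo.* Put $\lambda^*=1/q(a|t)$ and $\mu^*=1/p(a|t)$. Both lie in $[1/\xi,C]$. Since $|u|>r$, every interval $J\subseteq[u]$ satisfies

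$$q(\sigma J)=\lambda^*q(J),\qquad p(\sigma J)=\mu^*p(J).\tag{14}$$

No row of the window has length 1, since its point would be the left endpoint of $[u]$. Deleting the first letter of each row therefore gives $x$-rows with ranks $b_0^*<\dots<b_K^*$ and points $\sigma y_j$. By (9), (13) and (14),

$$R(b_j^*)-R(b_0^*)=\lambda^*(R(k+j)-R(k))+o(\varepsilon W),$$

$$b_K^*-b_0^*=\mu^*K+O(L\sqrt K).\tag{15}$$

These ranks form an echo with $\lambda=\lambda^*+o(\varepsilon)$.

*Step 3: A smallest echo comes from a shift.* Let $b_0<\dots<b_K$ be an echo with least $\lambda$, so that $\lambda\le\lambda^*+o(\varepsilon)$. Let $y'_j$ be its points, and put $I'=[y'_0,y'_K]$. Since $b_K-b_0\le KL$, (9) gives $p(I')\le G/n$. By (4) and (13),

$$\left|F_q(y_j)-F_q(y_0)-\frac{F_q(y'_j)-F_q(y'_0)}{\lambda}\right|\le2\varepsilon q(u).\tag{16}$$

Thus all $K+1$ pairs of rows are matched in the sense of (10), with common $\alpha$ and $\beta$.

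Let $P_j$ and $P'_j$ be the starting positions in $\boldsymbol x$ of the rows of ranks $k+j$ and $b_j$. The $P_j$ are distinct, and so are the $P'_j$. Omit the at most $2\ell$ indices for which one of the two rows has length less than $\ell$.

Among the other indices, at most $CL^2$ satisfy $|P_j-P'_j|\ge\ell$. Indeed, the positions belonging to one index are at distance less than $\ell$ from those of at most $8\ell$ other indices. From $(8\ell+1)\lceil L\rceil$ such indices, greedy selection would produce a family excluded by Lemma 2 iii).

Since $K\ge L^4$, there is an integer $d$ with $|d|<\ell$ such that $P'_j=P_j+d$ for at least $cL^3$ indices. Apply Lemma 2 ii) to $([u],I')$ if $d>0$, and to $(I',[u])$ if $d<0$. We obtain a single word $v$ of length $|d|$, empty if $d=0$, such that at least $cL^3$ indices satisfy

$$y_j=vy'_j\quad(d>0),\qquad y'_j=vy_j\quad(d\le0).\tag{17}$$

Let $j<j'$ be the first and last of these indices. Put $J=[y_j,y_{j'}]$ and $J'=[y'_j,y'_{j'}]$. Then $q(J)\ge\sqrt\varepsilon\,q(u)$. Otherwise Lemma 1 would give $p(J)\le C\varepsilon^{\gamma/2}G/n\le1/n$, and $J$ would contain only $O(L^2)$ $x$-rows. Subtracting two instances of (16) now gives

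$$q(J')/q(J)=\lambda+O(\sqrt\varepsilon).\tag{18}$$

If $d\le0$, then $J'=vJ$, so $q(J')\le q(J)$. This contradicts (18), since $\lambda\ge1+1/L$.

If $d\ge2$, then (8) and (14) give $\lambda^*q(J)=q(\sigma J)\le\xi q(J')$. This contradicts (18), since $\lambda\le\lambda^*+o(1)$.

Hence $d=1$ and $J'=\sigma J$. By (14) and (18), $\lambda=\lambda^*+O(\sqrt\varepsilon)$.

*Step 4: Its endpoints.* We have $y'_j=\sigma y_j$ for the index $j$ just found. Together with (14), (16) and the estimate of $\lambda$, this gives

$$|F_q(y'_0)-F_q(\sigma y_0)|+|F_q(y'_K)-F_q(\sigma y_K)|\le C\sqrt\varepsilon\,q(u).$$

By (12) and (14), both $y'_0$ and $y'_K$ lie in $[\sigma u]$. Lemma 1 then bounds the $p$-mass between $y'_0$ and $\sigma y_0$ by $C\varepsilon^{\gamma/2}G/n\le1/n$. Therefore $b_0=b_0^*+O(L^2)$, and likewise $b_K=b_K^*+O(L^2)$. The second part of (11) follows from (15). □

## IV. Recovery of the Word Counts

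### A. Overview

In this section all transition probabilities are positive. For a pair of such sources $\theta=(p,q)$, write $\Gamma_\theta(t)=(F_p(t),F_q(t))$. Distances in the plane are taken in the maximum norm. The observed path $\Pi_n$ consists of the points $(i/n,i'/n)$ such that some initial part of the table has $i$ $x$-rows and $i'$ $z$-rows.

Let $\phi_q$ be the step function on $[0,1]$ that equals $1/q(a|s)$ on $F_q([as])$ for $|s|=r$. Its integral $\Phi_q(y)=\int_0^y\phi_q$ satisfies

$$\Phi_q(F_q(at))=a+F_q(t),\qquad\Phi_q(1)=m.\tag{19}$$

Thus $\Phi_q$ determines the alphabet. Starting from $F_q(0^\infty)=0$, (19) also determines $F_q$ at every eventually zero sequence, and hence determines $q$. The echoes estimate $\phi_q$, which gives a first approximation to the sources.

To recover the counts, we must separate the sampling fluctuations of $\boldsymbol x$ from those of $\boldsymbol z$. For $p\ne q$, the curve $\Gamma_\theta$ has almost horizontal and almost vertical pieces near each of its points. The horizontal pieces reveal the vertical displacement of $\Pi_n$, and the vertical pieces reveal its horizontal displacement.

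### B. Algorithm

Let $h=L^2/\sqrt n$. Let $\Theta_j$ be the compact set of pairs of stationary Markov sources with a common alphabet of size between 2 and $j$, order at most $j$, and all transition probabilities at least $1/j$.

1) Compute $\hat\Phi(y)=\frac1n\sum_{i\le ny}\lambda(k_i)$.

2) Say that $\theta'=(p',q')$ *fits* if $\sup|\Phi_{q'}-\hat\Phi|\le1/L$ and every $\Gamma_{\theta'}(t)$ is within $h$ of $\Pi_n$. Take the least $j$ for which $\Theta_j$ contains a fitting pair. Among these pairs choose one of least order, $\hat\theta=(\hat p,\hat q)$.

3) Given $t$, let $d(u,t)$ be the length of the common prefix of $u$ and $t$. Choose a word $u$ that maximizes

$$\min\big\{d(u,t),\ \ln(\sqrt n\,\hat p(u)),\ -\ln(\sqrt n\,\hat q(u))\big\}.\tag{20}$$

Let $t^*$ bisect the $\hat p$-mass of $[u]$. Let $Y$ be the ordinate of the first point of $\Pi_n$ whose abscissa is at least $F_{\hat p}(t^*)$. Set

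$$\tilde F_z(t)=F_{\hat q}(t)+Y-F_{\hat q}(t^*).\tag{21}$$

Define $\tilde F_x$ by exchanging the two sources and the two coordinates.

4) For a word $v$ whose cylinder has endpoints $v^-$ and $v^+$, output

$$\tilde N_z(v)=n\big(\tilde F_z(v^+)-\tilde F_z(v^-)\big),$$

and similarly $\tilde N_x(v)$.

If a step is undefined, the output is arbitrary. Every step depends on the data only through the case pattern.

### C. Analysis

Fix the true pair $\theta$, with $p\ne q$, and let $j_0$ be least with $\theta\in\Theta_{j_0}$. For $\theta'\in\Theta_{j_0}$ on the same alphabet, put

$$\eta=\max_{|v|=j_0+1}\max\{|p'(v)-p(v)|,\,|q'(v)-q(v)|\},\qquad \Delta=(\Delta_1,\Delta_2)=\Gamma_{\theta'}-\Gamma_\theta.$$

The next lemma is proved in Appendix B.

*Lemma 5:* a) For every word $u$,

$$|\ln(p'(u)/p(u))|+|\ln(q'(u)/q(u))|\le C\eta|u|.$$

Moreover, $\eta/2\le\sup\|\Delta\|\le C\eta$. If $t$ and $t'$ share their first $d$ letters, then

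$$\|\Delta(t)-\Delta(t')\|\le C\eta e^{-cd}.\tag{22}$$

b) There is $\kappa>0$ such that, for all sufficiently small $\delta$ and all $t$, some word $u$ satisfies

$$d(u,t)\ge\lfloor\kappa\ln(1/\delta)\rfloor,\qquad p(u)\ge\delta^{1-\kappa},\qquad q(u)\le\delta^{1+\kappa}.$$

The same holds with $p$ and $q$ exchanged.

*Theorem 2:* Let $p\ne q$ be stationary finite-order Markov sources with positive transition probabilities. There is $c>0$ such that the following holds with probability $1-O(n^{-2})$. The pair $\hat\theta$ has the true alphabet size $m$ and the true order $r$. For every word $v$, the numbers $\tilde N_x(v)$ and $\tilde N_z(v)$ are within $n^{1/2-c}$ of the numbers of occurrences of $v$ in $\boldsymbol x$ and $\boldsymbol z$, respectively.

*Proof:* We work on $\Omega_n$ and take $\theta'=\hat\theta$. Lemma 6 below identifies $m$ and $r$ and gives $\eta\le5h$.

Put $F_x(t)=N_x(\{t':t'\le t\})/n$, and define $F_z$ likewise. The point $(F_x(t),F_z(t))$ belongs to $\Pi_n$. By (9), it is within $h$ of $\Gamma_\theta(t)$.

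Fix $t$. A word whose $p$-mass or $\hat p$-mass is at least $n^{-1/2}$ has length $O(L)$. By Lemma 5 a), its true and fitted probabilities agree up to a factor $1+o(1)$. Lemma 5 b), with $\delta=n^{-1/2}$, therefore shows that the maximum in (20) is at least $cL$. The selected word satisfies

$$d(u,t)\ge cL,\qquad\hat p(u)\ge n^{-1/2+c},\qquad q(u)\le2n^{-1/2-c}.$$

Since $\sup|F_x-F_{\hat p}|\le Ch=o(\hat p(u))$, we have $F_x(u^-)<F_{\hat p}(t^*)<F_x(u^+)$. The path $\Pi_n$ is monotone, so $Y$ lies between $F_z(u^-)$ and $F_z(u^+)$. So does $F_z(t^*)$. By (9),

$$|Y-F_z(t^*)|\le N_z([u])/n=O(n^{-1/2-c}).$$

Now (21) gives

$$\begin{aligned}\tilde F_z(t)-F_z(t)={}&[Y-F_z(t^*)]+[\Delta_2(t)-\Delta_2(t^*)]\\&-[(F_z-F_q)(t)-(F_z-F_q)(t^*)].\end{aligned}$$

The sequences $t$ and $t^*$ share at least $cL$ letters, so the second bracket is $O(hn^{-c})$ by (22). The interval between them has $q$-mass at most $n^{-c}$, so the third bracket is $O(Ln^{-(1+c)/2}+L^2/n)$ by (9). After decreasing $c$, we have $\sup|\tilde F_z-F_z|\le n^{-1/2-c}$. The same argument applies to $\tilde F_x$.

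Finally, $n(F_z(v^+)-F_z(v^-))$ differs from the number of occurrences of $v$ in $\boldsymbol z$ by $O(L^2)$. Indeed, at most $CL^2$ rows have the point $v^-$. If $|v|\le\ell$, padding affects at most $\ell$ rows. If $|v|>\ell$, both counts are $O(L^2)$ by (9). The same holds for $\boldsymbol x$. □

*Lemma 6:* On $\Omega_n$, the pair $\hat\theta$ exists, belongs to $\Theta_{j_0}$, has alphabet size $m$ and order $r$, and satisfies $\eta\le5h$.

*Proof:* We first show that $\theta$ fits. In $\hat\Phi$, replace $\lambda(k_i)$ by $1/q(a|s)$, where the point of the $i$th $z$-row begins with $as$. By Lemma 4, this changes $\hat\Phi$ by at most $C\sqrt\varepsilon+L\exp(-cL^{1/4})$. The resulting step function has the same values as $\phi_q$ in the same order. By (9), its jumps are displaced by $O(L/\sqrt n)$. Thus

$$\sup|\hat\Phi-\Phi_q|=o(1/L).$$

By (9) again, $\Pi_n$ and the image of $\Gamma_\theta$ are within Hausdorff distance $h$. Hence $\theta$ fits, and $\hat\theta\in\Theta_{j_0}$. It also follows that

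$$\sup|\Phi_{\hat q}-\Phi_q|\le2/L,\qquad \sup_t\min_{t'}\|\Gamma_{\hat\theta}(t)-\Gamma_\theta(t')\|\le2h.\tag{23}$$

Evaluating the first bound at 1 shows that the alphabets agree.

Consider any limit point $(p'',q'')$ of $\hat\theta$ along outcomes in $\Omega_n$ with $n\to\infty$. By (23), $\Phi_{q''}=\Phi_q$, so $q''=q$ by (19). Each point $(F_{p''}(t),F_q(t))$ lies on the image of $\Gamma_\theta$. On that image the second coordinate determines the first, by Lemma 1. Hence $p''=p$.

By compactness, $\eta\to0$ uniformly on $\Omega_n$. The set $\Theta_{j_0-1}$ is closed and excludes $\theta$, and the same is true of the set of pairs in $\Theta_{j_0}$ of order less than $r$. For large $n$, Step 2 therefore selects $j=j_0$ and, since $\theta$ fits, order exactly $r$.

It remains to bound $\eta$, and we may assume $\eta>h$. Fix $t$, take $u$ from Lemma 5 b) with $\delta=\eta$, and let $t^*$ bisect the $p$-mass of $[u]$. By (23), some $t'$ satisfies $\|\Gamma_{\hat\theta}(t^*)-\Gamma_\theta(t')\|\le2h$. Then

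$$|F_p(t')-F_p(t^*)|\le2h+C\eta<p(u)/2,$$

so $t'\in[u]$. Consequently $|\Delta_2(t^*)|\le2h+q(u)\le2h+\eta^{1+\kappa}$. By (22), $|\Delta_2(t)|\le2h+C\eta^{1+c}$.

Exchanging the sources gives the same bound for $\Delta_1$. Hence $\eta\le4h+C\eta^{1+c}$. Since $\eta\to0$, we obtain $\eta\le5h$. □

Let $D_n^{\rm pl}$ be the plug-in estimator of the true order $r$. It evaluates (1) at the empirical probabilities obtained from the counts of words of length $r+1$ in $\boldsymbol x$ and $\boldsymbol z$. Define $\tilde D_n=0$ if no window is wide. Otherwise, define $\tilde D_n$ by the same plug-in formula, using the recovered alphabet, order and counts.

*Corollary 1:* For any two stationary finite-order Markov sources on $\chi$ with positive transition probabilities, equal or not, there is $c>0$ such that

$$\tilde D_n-D_n^{\rm pl}=O(n^{-1/2-c})\quad\text{a.s.}$$

In particular, any limit law of $\sqrt n\,(D_n^{\rm pl}-D(q\|p))$ is also the limit law of $\sqrt n\,(\tilde D_n-D(q\|p))$.

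*Proof:* Almost surely, $\Omega_n$ holds for all large $n$. If $p\ne q$, a wide window exists by Lemma 4. The plug-in formula is Lipschitz near the true word probabilities, so Theorem 2 gives the claim.

If $p=q$, no window is wide and $\tilde D_n=0$. By (9), the two sets of empirical transition probabilities are bounded below and differ by $O(L/\sqrt n)$. Bounding divergence by chi-square divergence gives $D_n^{\rm pl}=O(L^2/n)$. □

## V. Discussion

The hypothesis $p\ne q$ cannot be removed from Theorem 2. If $\boldsymbol z=\boldsymbol x$, the rows come in identical pairs, and the case pattern alternates whatever the source.

We do not know whether two independent realizations of one source reveal that source through their case pattern. Nor do we settle whether Theorem 1 has an analog when $D(q\|p)<\infty=D(p\|q)$, where Lemma 1 fails.

The results are asymptotic. The parameters (2) were chosen to make the estimator universal and the proofs short, and the bounds apply only for extremely large $n$. We make no claim about performance on sequences of practical length, or about the computational cost of the fitting step in Section IV.

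## Appendix A

We prove Lemma 2. We first show that (9) holds for any fixed set $E$ determined by the first $2\ell$ letters, in place of $J$, with failure probability at most $n^{-A}$. Here $A$ is any prescribed constant, and $C$ depends on $A$.

Rows shorter than $2\ell$ contribute an error $O(L)$. Divide the other starting positions into residue classes modulo $3\ell$. Within a class, the blocks of length $2\ell$ are separated by gaps of length $\ell$. By (7), their joint law is at most $(1+Cn^{-4})^n\le2$ times the product law.

Each class has at most $n/\ell$ members. Bernstein's inequality bounds its deviation by $C(\sqrt{np(E)L/\ell}+L)$, except with probability $n^{-A-1}$. Summing over the classes proves the claim. A union bound extends it to any deterministic family of $n^{O(1)}$ such sets.

*Part i).* At most $m^{2\ell}=n^{O(1)}$ intervals are unions of cylinders of length $\ell$. Every interval lies between two of these, the smaller possibly empty, whose masses differ by at most $2n^{-4}$. This proves (9). The argument for $\boldsymbol z$ is the same.

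*Part ii).* Enlarge $I$ and $I'$ to intervals that are unions of cylinders of length $\ell$ and have $p$-mass at most $2G/n$. Put

$$E=\bigcup_{|v|=d,\ [v]\subseteq I}vI'.$$

There are $n^{O(1)}$ such sets, and each is determined by the first $2\ell$ letters. By (7), $p(E)\le Cp(I)p(I')\le1/n$. Hence, with the required probability, $N_x(E)\le CL^2$ for all of them. Any other point of $I\cap\sigma^{-d}I'$ lies in a cylinder of length $d$ that meets $I$ without being contained in it. There are at most two such cylinders.

*Part iii).* Since $q(u)\ge1/n$, we have $|u|\le\ell$. Enlarge $I'$ as above, and round $\alpha$ and $\beta$ to multiples of $n^{-4}$. This leaves $n^{O(1)}$ choices of $(u,I',\alpha,\beta)$.

The prefixes of length $\ell$ of a matched pair belong to the set $\mathcal E$ of pairs $(v,v')$ with $[v]\subseteq[u]$, $[v']\subseteq I'$, and

$$|F_q(v0^\infty)-\alpha-\beta F_q(v'0^\infty)|\le3\varepsilon q(u).$$

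For fixed $v'$, these cylinders $[v]$ form an interval in $[u]$ of $q$-mass at most $7\varepsilon q(u)$. By Lemma 1,

$$(p\times p)(\mathcal E)\le C\varepsilon^\gamma G^2/n^2.$$

Put $k=\lceil L\rceil$. For $2k$ specified positions at mutual distances at least $\ell$, the blocks of length $\ell$ are disjoint. By (7), their joint law is at most $C^{2k}$ times the product law. Summing over at most $n^{2k}$ choices of positions, the probability of a forbidden family is at most

$$(C\varepsilon^\gamma G^2)^k\le\exp(-cL^{3/2}).$$

This remains $O(n^{-2})$ after a union bound over $(u,I',\alpha,\beta)$. □

## Appendix B

We prove Lemma 5.

*Part a).* The probability $q'(u)$ is the product of one probability of a word of length at most $j_0$ and at most $|u|$ transition probabilities. On $\Theta_{j_0}$, each factor is bounded below and differs from the corresponding factor of $q(u)$ by at most $C\eta$. This proves the logarithmic bound. Both $q(u)$ and $q'(u)$ are at most $(1-1/j_0)^{|u|}$, so

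$$|q'(u)-q(u)|\le C\eta|u|(1-1/j_0)^{|u|}.$$

Now use the expansion

$$F_q(t)=\sum_{k\ge1}\sum_{a<t_k}q(t_1\cdots t_{k-1}a).$$

If $t$ and $t'$ share $d$ letters, their terms with $k\le d$ coincide. Summing the remaining terms, and arguing likewise for $p$, gives (22). Taking $d=0$ and $t'=0^\infty$ gives $\sup\|\Delta\|\le C\eta$. The lower bound holds because every word probability is a difference of two values of the distribution function.

*Part b).* Let $H$ be the entropy rate of $p$, and let $S$ be its cross-entropy rate with respect to $q$, both in nats. Since $p\ne q$, we have $S>H>0$. By the ergodic theorem, there is a sequence whose prefixes $v$ of length $k$ satisfy

$$-\ln p(v)=(H+o(1))k,\qquad-\ln q(v)=(S+o(1))k.$$

Put $\rho=(S-H)/(S+H)$ and $k=\lfloor2\ln(1/\delta)/(S+H)\rfloor$. Then $p(v)=\delta^{1-\rho+o(1)}$ and $q(v)=\delta^{1+\rho+o(1)}$.

Let $d=\lfloor\kappa\ln(1/\delta)\rfloor$ and $u=t_1\cdots t_dv$. By (6) and (8), $p(u)\ge c\tau^dp(v)$ and $q(u)\le q(v)$. Any $\kappa>0$ with $\kappa(1+\ln(1/\tau))<\rho$ works. Repeat the argument with the sources exchanged, and take the smaller $\kappa$. □
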